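# Stacking with Backpropagation: Block-based DNN Training with Optimality Guarantees at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing landscape guarantees for residual networks (ResNets) say that an added block does no harm at a local minimum. They do not say that training gains anything from it. We analyze stochastic gradient descent (SGD) on an ordinary, randomly initialized ReLU ResNet whose blocks are switched on one at a time and then trained together. First, we prove that this procedure learns every distribution in a class of multiscale hierarchies, at a cost polynomial in the depth and the scale ratio. Second, we construct hierarchies on which the network obtained after each added block has, to any prescribed accuracy, the globally minimal population risk among all ReLU networks of the same depth and width. On another member of the family, $L$ blocks reach vanishing relative risk in time polynomial in $L$, while polynomial-size networks of depth $o(L/\log L)$ are asymptotically no better than a linear predictor. Third, we show that training the blocks together is essential. For every $w$, there is a distribution that $w+3$ blocks learn almost perfectly, but on which truncating backpropagation to the last $w$ blocks leaves an almost trivial predictor, however many blocks are added.

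## 1 Introduction

Skip connections made it practical to improve a deep neural network (DNN) by adding blocks (He et al., 2016). The usual explanation is that each new block fits whatever the earlier blocks left unexplained. Chen et al. (2021) pointed out that theory had not established whether stacking blocks really is enough to learn better ResNets, especially when all the weights are optimized together. For a model called the ResNEst, they proved that extra blocks cannot worsen a local minimum when the earlier features are kept. Their condition requires the residual space to be as wide as all the earlier features combined.

Three questions remain. *Does gradient training find the improvement that a new block makes possible? Can it find all of it? Must the earlier blocks keep learning?* No efficient method is expected to succeed on all data, and gradient descent provably fails on some targets that deep networks represent exactly (Malach and Shalev-Shwartz, 2019; Malach et al., 2021). We therefore work with a class of coarse-to-fine distributions. Our contributions are the following.

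**Training guarantees at arbitrary depth.** SGD on the output loss, with a layer-wise learning rate schedule, learns every hierarchy in the class (Theorem 1). It uses no intermediate labels, auxiliary losses, restarts or projections, and it updates every weight. The residual space may even be one-dimensional.

**Global optimality after every block.** On explicit distributions, the $j$-block network found by SGD is almost as good as the best $j$-layer ReLU network of the same width, for all $j$ at once (Corollary 1). The comparison is in population risk, and the competitors may use dense connections and unbounded weights.

**Learning functions that need nearly linear depth.** In time polynomial in $L$, SGD learns a function that polynomial-size networks cannot approximate below depth $\Omega(L/\log L)$ (Corollary 2). The lower bound is unconditional. To our knowledge, earlier unconditional separations with training guarantees for standard networks reach logarithmic depth.

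**No fixed amount of backpropagation suffices.** For every $w$, updating only the last $w$ blocks can irreversibly destroy almost all predictive power, on a problem that full backpropagation solves (Theorem 3). The case $w=1$ is greedy blockwise training.

## 2 Stacked training and hierarchical data

Section 2.1 gives the model and the training procedure, Section 2.2 defines the data, and Section 2.3 treats the initialization.

We write $|\cdot|$ for the Euclidean or Frobenius norm. For random vectors, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_\infty$ is the essential supremum. We put $\bar x=(x,1)$, identify an affine map $A$ with its coefficient matrix, and denote its linear part by $A'$. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.1 Stacking as a learning rate schedule

The network maps $x_0=x\in\mathbb R^M$ to $x_L$ through
$$x_i=x_{i-1}+W_i\,\sigma(U_i\bar x_{i-1}),\qquad W_i\in\mathbb R^{M\times K},\quad U_i\in\mathbb R^{K\times(M+1)},$$
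where $\sigma$ is the ReLU. This is a ResNEst with identity input and output maps. The risk of a predictor $f$ is $\mathcal R(f)=\mathbb E|f(x)-y|^2$.

Initially $W_i=0$, and $U_i=U_i^0$ has independent standard Gaussian entries. An untrained block is the identity, so adding a block amounts to switching on its learning rate.

**Stacked training** has one integer parameter $\lambda$. Put $\eta=\lambda^{-3/4}$ and $N=\lambda^3$. Every step is an SGD step on $|x_L-y|^2$ with $\lambda^{16}$ fresh samples. For $j=1,\dots,L$, stage $j$ has two phases.

1. *Warm-up.* Take $N$ steps on $W_j$ with learning rate $\eta$.
2. *Joint phase.* Take $N$ steps on all blocks $i\le j$, with learning rate $\eta\lambda^{-2(j-i)}$ for $W_i$ and $\eta\lambda^{-2(j-i+1)}$ for $U_i$.

We denote the predictor after stage $j$ by $f_j$. Time is counted in arithmetic operations, and we have not optimized the exponents.

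### 2.2 Hierarchies of clusters

In a hierarchy, the input lies in one of a few small clusters. Magnifying that cluster by about $\lambda$ reveals a new set of clusters, and so on. Different clusters share their children, so there can be exponentially many paths through polynomially many clusters. A parameter $\Gamma\ge2$ bounds all quantities other than $\lambda$.

**Assumption 1.** There are random vectors $z_0=x,z_1,\dots,z_L$ in the unit ball. For each $i\in\{1,\dots,L\}$ there are a $1/\Gamma$-separated subset $\mathcal C_i$ of the unit ball, affine maps $(T_{i,c})_{c\in\mathcal C_i}$, and a random center $c_i\in\mathcal C_i$ that takes each value with probability at least $1/\Gamma$. They satisfy the following.

- (a) $|z_{i-1}-c_i|\le\Gamma/\lambda$ and $z_i=T_{i,c_i}(z_{i-1})$.
- (b) For $0\le i<k\le L$, the singular values of $\Lambda_{k,i}=T'_{k,c_k}\cdots T'_{i+1,c_{i+1}}$ lie in $[\lambda^{k-i}/\Gamma,\ \Gamma\lambda^{k-i}]$.
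- (c) Given $c_i$, the vector $z_{i-1}$ is independent of $(c_1,\dots,c_{i-1})$, and $\operatorname{Cov}(z_i\mid c_i)\succeq I/\Gamma$.
- (d) For $i<L$, the following graph on $\mathcal C_i$ is connected. Join $c$ and $\tilde c$ if the laws of $z_i$ given $c_i=c$ and given $c_i=\tilde c$ are both at least some measure $\nu$ with $\int\bar z\bar z^T\,d\nu\succeq I/\Gamma$.

A *cell* of level $j$ is an event of positive probability that fixes $(c_1,\dots,c_j)$. Let $\mathcal V_j$ be the space of predictors that are affine in $x$ on every such cell, and let $\Pi_j$ be the $L^2$ projection onto $\mathcal V_j$.

**Assumption 2.** $\mathbb E|y|^2\le\Gamma$, and $\|\Pi_jy-z_j\|\le\lambda^{-3/2}$ for $j=1,\dots,L$.

Assumption 2 makes the residual-fitting intuition precise: $z_j$ is nearly the best prediction of $y$ at resolution $j$. It allows label noise. The learner is given $\lambda$ and samples of $(x,y)$, but none of the centers, maps or intermediate vectors.

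### 2.3 Random units resolve the clusters

Let $D_{i,c}$ be the diagonal $0/1$ matrix that marks the positive entries of $U_i^0\bar c$. Let $F_i$ be the matrix formed by placing the blocks $D_{i,c}U_i^0$, $c\in\mathcal C_i$, side by side.

**Assumption 3.** $M,L,K,|U_i^0|\le\Gamma$. Every row $u$ of $U_i^0$ has $|u\cdot\bar c|\ge1/\Gamma$ for all $c\in\mathcal C_i$. Moreover, $|F_ig|\ge|g|/\Gamma$ for all $g$.

**Proposition 1.** *Let Assumption 1 hold with a parameter $\Gamma_0\ge\max(M,L,1/\delta)$. Then Assumption 3 holds with $\Gamma=(K\Gamma_0)^C$ and probability at least $1-\delta$ in either of two cases:*

- *(a) $K\ge\Gamma_0^C$;*
- *(b) $M=1$, each $\mathcal C_i$ is $\alpha$-separated for some $\alpha\le1$, and $K\ge C\alpha^{-1}\log(2L/(\alpha\delta))$.*

Appendix A.1 contains the proof. Assumptions 1 and 2 remain true when $\Gamma$ is increased, so one value of $\Gamma$ serves all three assumptions.

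## 3 Stacked training learns hierarchies of any depth

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1–3 hold and $\lambda\ge\Gamma^{C_0}$. Then, with probability at least $1-\lambda^{-1/2}$ over the samples,*
$$\mathcal R(f_j)\le\min_{f\in\mathcal V_j}\mathcal R(f)+25\lambda^{-3}\qquad\text{for all }j=1,\dots,L.$$

The proof is in Appendix A.2. The procedure uses $2L\lambda^{19}$ samples, although $\mathcal V_j$ can have dimension exponential in $j$.

The difficulty is that an error in block $i$ is magnified by $\lambda^{j-i}$ on its way to the output. Early blocks must eventually be exponentially accurate, far beyond the statistical accuracy of their own stage. The proof shows that the same magnification makes their errors visible in the output loss. Apart from affine changes of hidden coordinates, errors made in different blocks cannot cancel. Each joint phase therefore improves every earlier block by another factor of $\lambda$.

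### 3.1 A family of scalar hierarchies

We encode a random walk in the digits of $x$ and use its endpoint as the label. Fix an even $B\ge4$. Put
$$b=(B-1)/2,\qquad n_i=i(B+b),\qquad I(n)=\{-n,-n+1,\dots,n\}.$$
The walk starts at $Q_0=0$. For $0\le i\le L$, it moves from $Q_i=q\in I(n_i)$ to $Q_{i+1}=q'+s$. Here $s$ is independent and uniform on $I(b)$, and $q'$ is drawn as follows.

- With probability $p_0=1/(100L^2)$, it is uniform on $I(n_i+B)$. Let $m_i$ be the variance of this uniform law.
- With probability $p_\pm=\frac14-\frac{p_0(q^2+m_i)}{2B^2}\pm\frac{p_0q}{2B}$, it equals $q\pm B$.
- Otherwise it equals $q$.

The first move keeps every state reasonably likely. The second makes the walk a martingale with constant step variance.

Set $c_i=\alpha Q_i$ and $\varepsilon_i=(-1)^{\lfloor Q_i\rfloor}$. We use two endings.

- The *discrete ending* has $\alpha=1/(6BL)$ and $z_L=c_{L+1}$.
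- The *continuous ending* has $\alpha=1/(6B^2L)$, and $z_L-c_L$ is independent and uniform on $[-\frac12,\frac12]$.

In both cases define, backwards,
$$z_{i-1}=c_i+\varepsilon_i(z_i-c_i)/\lambda,\qquad x=z_0. \tag{1}$$

**Proposition 2.** *For $\lambda$ at least a fixed power of $BL$, both endings satisfy Assumption 1 with $\Gamma=(BL)^C$. For $0\le j\le L$,*
$$\Pi_jz_L=c_j+\frac{z_j-c_j}{1+\kappa_j},\qquad 0\le\kappa_j\le(BL)^C\lambda^{-2}.$$

We verify this in Appendix A.3.

### 3.2 Optimality guarantees at every depth

Take the discrete ending and $y=z_L$. Let $\tau^2$ be the variance of a step $c_{i+1}-c_i$, and put $\mathcal R_0=L\tau^2$. Up to a factor $1+O(\lambda^{-2})$, this is the risk of the best affine predictor.

**Theorem 2.** *There are absolute constants $C_1,C_2$ such that the following holds for $\delta\in(0,\frac12)$, $K=\lceil C_1BL\log(BL/\delta)\rceil$ and $\lambda\ge(BL/\delta)^{C_2}$.*

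*(a) With probability at least $1-\delta$, for all $j=1,\dots,L$,*
$$\mathcal R(f_j)\le\Big(1-\frac jL+\frac1\lambda\Big)\mathcal R_0.$$

*(b) Every piecewise affine $g$ with at most $P$ pieces satisfies, for all $j=0,\dots,L$,*
$$\mathcal R(g)\ge\Big(1-\frac{4P}{B^{j+1}}\Big)\Big(1-\frac jL\Big)\mathcal R_0.$$

Let $\mathcal N(k,n)$ be the class of networks on $\mathbb R$ with $k$ layers of at most $n$ ReLU units. Each unit, and the output, may read any affine function of the input and of all earlier layers. This class contains plain, residual and densely connected networks, and $f_j\in\mathcal N(j,K)$.

**Corollary 1.** *Fix $L$, $\delta$ and $\gamma>0$. For all sufficiently large even $B$, with probability at least $1-\delta$, every $j=1,\dots,L$ satisfies*
$$\mathcal R(f_j)\le\inf_{\mathcal N(j,K)}\mathcal R+\gamma\mathcal R_0,\qquad 
\mathcal R(f_j)\le\inf_{\mathcal N(j-1,K)}\mathcal R-\Big(\frac1L-\gamma\Big)\mathcal R_0.$$

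Thus SGD extracts essentially the whole benefit of each new block, without being any wider than its competitors. The required $B$ is exponential in $L\log L$. In the next result, every cost is polynomial in $L$.

**Corollary 2.** *Let $B=4$ and $\lambda=\lceil(4L/\delta)^{C_2}\rceil$. With probability at least $1-\delta$, stacked training reaches $\mathcal R(f_L)\le\mathcal R_0/\lambda$ in time polynomial in $L/\delta$. For $\gamma\in(0,\frac12)$, any $g\in\mathcal N(k,n)$ with $\mathcal R(g)\le(1-2\gamma)\mathcal R_0$ has*
$$(n+1)^k\ge\gamma\,4^{\lfloor\gamma L\rfloor}.$$

Appendix A.4 proves the theorem and both corollaries.

## 4 Backpropagation has to reach the first block

Call training *$w$-truncated* if stage $j$ updates only the blocks $i>j-w$. It agrees with stacked training through stage $w$, after which the first block is frozen.

**Theorem 3.** *Let $w\ge1$, let $B\ge4$ be even, and let $\delta\in(0,\frac12)$. There are $K,\lambda\le(wB/\delta)^C$ and a distribution on $[-1,1]^2$ with $|\mathbb Ey^2-\frac1{12}|\le C/B$ such that, with probability at least $1-\delta$, both statements below hold.*

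*(a) Stacked training with $L=w+3$ blocks reaches $\mathcal R(f_L)\le25\lambda^{-3}$.*

*(b) Let $x_1$ be the output of the first block at the end of stage $w$. Every measurable $g$ satisfies*
$$\mathbb E(g(x_1)-y)^2\ge\mathbb Ey^2-C/B.$$

See Appendix A.5 for the proof. By (b), $w$-truncated training is almost no better than predicting zero, whatever the number, width or training method of the later blocks.

The mechanism is as follows. At stage $w$, the first block gains a tiny amount of risk by overlaying inputs whose labels have opposite signs. Nothing downstream can separate these inputs again. By (a), the gradients arriving from later blocks undo the overlap.

## 5 Related work

Shamir (2018), Kawaguchi and Bengio (2019), and Yun et al. (2019) compare local minima of ResNets with linear predictors. Chen et al. (2021) extend the comparison to earlier representations under their bottleneck condition. These results allow general data but do not analyze training. Overparameterized and mean-field analyses (Allen-Zhu et al., 2019; Lu et al., 2020) address optimization without showing that the depth is needed.

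Our lower bound refines the piece-counting method of Telgarsky (2016). Safran (2026) gives an exponential depth hierarchy for approximation. Separations that include training were obtained between two and three layers by Safran and Lee (2022), Ren et al. (2023), and Nichani et al. (2023), and between constant and logarithmic depth by Ren, Wang and Lee (2026). Abbe and Sandon (2020) show that SGD can emulate general learning algorithms, using a network and initialization built for the emulation.

The closest data model is the fractal model of Malach and Shalev-Shwartz (2019). We borrow their observation that random ReLU thresholds miss small clusters, which they used to prove hardness. They conjectured that gradient methods learn only distributions that shallow networks approximate. Corollary 2 rules this out for squared loss and layer-wise learning rates, if approximation means explaining a constant fraction of the variance. It is consistent with the inverse-polynomial version studied by Malach et al. (2021).

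Daniely (2026) proves that layerwise training of ResNets learns Boolean hierarchies of polynomial depth, given labels for every level. Ren, Dandi, Krzakala and Lee (2026) learn random hierarchy models layer by layer. Theorem 3 concerns problems on which the layerwise version of our procedure fails. The idea that later layers correct earlier features is due to Allen-Zhu and Li (2023), who analyze quadratic networks of slowly growing depth. Our procedure combines familiar practices: zero-initialized residual branches (Zhang et al., 2019), and gradual unfreezing with geometric layer-wise learning rates (Howard and Ruder, 2018).

## Broader impact

These results give a setting in which growing a network, continuing to train its early blocks, and lowering their learning rates provably work together. Their scope is limited. The distributions are synthetic and need a polynomially large scale ratio, which the schedule must know. We prove nothing about a single learning rate shared by all blocks. Theorem 3 concerns truncations of this procedure, not every possible local learning rule.

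## A Proofs

### A.1 Proof of Proposition 1

Markov's inequality bounds $|U_i^0|$. The margin condition follows from $\mathbb P(|u\cdot\bar c|<t)\le t$ and a union bound. It remains to bound $F_i$ from below.

(a) We isolate one activation boundary, as is usual in overparameterized analyses. A row of $F_i$ is $h(u)=(\mathbf 1[u\cdot\bar c>0]\,u)_{c\in\mathcal C_i}$ with $u$ Gaussian. Fix a unit vector $g=(g_c)$ and put $G(u)=h(u)\cdot g$. Since $|\mathcal C_i|\le\Gamma_0$, some $c$ has $|g_c|\ge\Gamma_0^{-1/2}$. Let $t=1/(24\Gamma_0^2)$.

For every other center $a$, the vector $\bar a$ is at distance at least $1/(\sqrt2\,\Gamma_0)$ from the line through $\bar c$. Hence $\mathbb P(|u\cdot\bar a|\le10t\mid u\cdot\bar c)\le12t\Gamma_0$. So, with probability at least $t/4$, we have $|u\cdot\bar c|\le t$ and $|u\cdot\bar a|>10t$ for all $a\ne c$.

Put $v=3t\bar c/|\bar c|$ and $v'=tg_c/(2|g_c|)$. On this event, only the indicator belonging to $c$ varies among the four points below, and
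$$G(u+v+v')-G(u+v)-G(u-v+v')+G(u-v)=t|g_c|/2.$$
For one of the four shifts $s$, therefore, $|G(u+s)|\ge t|g_c|/8$ with probability at least $t/16$.

Cauchy–Schwarz gives $\mathbb P(u+s\in A)^2\le e^{|s|^2}\mathbb P(u\in A)$ for every measurable $A$. It follows that $\mathbb E\,hh^T\succeq\Gamma_0^{-C}I$. Finally,
$$\mathbb E\big|F_i^TF_i/K-\mathbb E\,hh^T\big|^2\le\Gamma_0^C/K.$$
Markov's inequality and a union bound over $i$ complete case (a).

(b) For each center $c$, consider the intervals $[c-\frac45\alpha,c-\frac35\alpha]$ and $[c-\frac25\alpha,c-\frac15\alpha]$. With probability at least $\alpha/C$, a given unit has slope in $[1,2]$ and threshold in a given interval. There are at most $6L/\alpha$ intervals, so all of them receive such a unit with probability at least $1-\delta/2$.

Take any affine function of norm at most one. A combination of the two units belonging to $c$, with coefficients $O(1/\alpha)$, equals this function near all centers $a\ge c$ and vanishes near all centers $a<c$. Taking differences for consecutive centers gives a left inverse of $F_i$ with norm polynomial in $1/\alpha$. ∎

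### A.2 Proof of Theorem 1

Write $a\lesssim b$ for $a\le\Gamma^Cb$, where $C$ depends neither on the stage nor on $C_0$. We choose $C_0$ last, so each of the finitely many hidden factors is smaller than any positive power of $\lambda$ that we need. In particular the clusters are disjoint, so $z_{i-1}$ determines $c_i$ and $z_i$. Put $\beta=\lambda^{-3/2}$.

**The gated network.** Define
$$S_{i,c}(x)=x+W_iD_{i,c}U_i\bar x,\qquad x_i=S_{i,c_i}(x_{i-1}),\qquad J_{k,i}=S'_{k,c_k}\cdots S'_{i+1,c_{i+1}}.$$
We analyze this network and show that it agrees with the ReLU network at every iterate. At stage $j$, put
$$r=\|x_j-\Pi_jy\|,\qquad e=\|x_j-z_j\|\le r+\beta.$$
Since $x_j\in\mathcal V_j$, the risk is $r^2+\min_{\mathcal V_j}\mathcal R$. In the coordinates
$$\xi=(\lambda^{j-i}W_i,\ \lambda^{j-i+1}U_i)_{i\le j},$$
the joint phase is SGD with the single learning rate $\eta$.

By Assumption 1(a,b), $|T_{i,c}|\lesssim\lambda$. Let $W_i^*$ be the minimum-norm solution of $W_i^*F_i=[T_{i,c}-\mathrm{id}]_{c\in\mathcal C_i}$. Then $|W_i^*|\lesssim\lambda$. Define
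$$\rho_j=\max\Big\{\max_{i\le j}|W_i-W_i^*|/\lambda,\ \ \max_{i\le j}|U_i-U_i^0|,\ \ \max_{i<j}\|x_i-z_i\|_\infty\Big\}.$$
We call the weights *aligned* if $\rho_j\le\lambda^{-1/4}$.

**Lemma 1.** *Let $(A_c)_{c\in\mathcal C_i}$ be affine maps and $v=A_{c_i}(z_{i-1})$. Then*
$$|A_c\circ T_{i,c}^{-1}|\lesssim\|v\|,\qquad \|v\|_\infty\lesssim\|v\|,\qquad |A_c|\lesssim\lambda\|v\|.$$

*Proof.* On $\{c_i=c\}$ we have $v=A_c\circ T_{i,c}^{-1}(z_i)$. This event has probability at least $1/\Gamma$, the conditional covariance of $z_i$ is at least $I/\Gamma$, and $|z_i|\le1$. This gives the first bound, which implies the other two. ∎

**Lemma 2.** *At aligned weights the following hold.*

*(a) The ReLU and gated networks have the same outputs and the same gradients in $\xi$.*

*(b) $|J_{k,i}\Lambda_{k,i}^{-1}-I|\le\frac12$ for $0\le i\le k\le j$.*

*(c) Derivatives along any unit vector in $\xi$ satisfy $|\dot x_k|\lesssim\lambda^{k-j}$ for $k\le j$, and $|\ddot x_j|\lesssim1/\lambda$. The Hessian of $r^2$ has norm $\lesssim1$.*

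*(d) If $\rho_j\le\frac12\lambda^{-1/4}$, then $\rho_j$ increases by $\lesssim\lambda^{-1/3}$ on the surrounding $\xi$-ball of radius $\lambda^{2/3}$. In particular, the whole ball is aligned.*

*Proof.* (a) We have $|U_i\bar x_{i-1}-U_i^0\bar c_i|\lesssim\lambda^{-1/4}$, which is below the margin $1/\Gamma$. Blocks beyond $j$ are the identity.

(b) Alignment gives $|S_{i,c}-T_{i,c}|\lesssim\lambda^{3/4}$. Use induction on $k-i$ in the telescoping identity
$$J_{k,i}\Lambda_{k,i}^{-1}-I=\sum_{l=i+1}^kJ_{k,l}\,(S'_{l,c_l}-T'_{l,c_l})\,\Lambda_{k,l-1}^{-1}.$$
By the induction hypothesis, $J_{k,l}$ has operator norm at most $2\Gamma\lambda^{k-l}$. The sum is therefore $\lesssim\lambda^{-1/4}$, and so at most $\frac12$.

(c) Suppress the centers. Since $|W_i|\lesssim\lambda$, we have $|\dot S_i|\lesssim\lambda^{i-j}$ and $|\ddot S_i|\lesssim\lambda^{2(i-j)-1}$. The first two bounds follow from (b) and
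$$\dot x_k=\sum_{i\le k}J_{k,i}\dot S_i(x_{i-1}),\qquad 
\ddot x_j=\sum_{i\le j}J_{j,i}\big(2\dot S_i'\,\dot x_{i-1}+\ddot S_i(x_{i-1})\big). \tag{2}$$
Also $r\lesssim\lambda$, so the second derivative of $r^2$ has absolute value at most $2\|\dot x_j\|^2+2r\|\ddot x_j\|\lesssim1$.

(d) By (c), $\rho_j$ changes at rate $\lesssim1/\lambda$ along a segment for as long as the segment stays aligned. Over a distance $\lambda^{2/3}$ it cannot reach $\lambda^{-1/4}$. ∎

The next lemma is the main step. It shows that the output error controls the errors of all blocks, up to affine changes of hidden coordinates.

**Lemma 3.** *At aligned weights the following hold.*

*(a) $\|x_j-z_j\|_\infty\lesssim e$.*

*(b) Some direction $\dot\xi$ has $|\dot\xi|\lesssim\lambda e$ and $\|\dot x_j-(z_j-x_j)\|\lesssim e^2$.*

*(c) Any two of the maps $S_{1,c}\circ T_{1,c}^{-1}$, $c\in\mathcal C_1$, differ by $\lesssim\lambda^{1-j}e$.*

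*Proof. Step 1: $x_i$ is nearly a function of $z_i$.* Fix $0<i<j$ and put $h(z_i)=\mathbb E[x_i\mid z_i]$. The vector $z_i$ determines $c_{i+1},\dots,c_j$ and $z_j$. Hence
$$x_j-\mathbb E[x_j\mid z_i]=J_{j,i}\,(x_i-h(z_i)),$$
and the left side has $L^2$ norm at most $e$. Lemma 2(b) gives
$$\|x_i-h(z_i)\|\lesssim\lambda^{i-j}e.$$

*Step 2: this function is nearly affine.* We have $x_i=A(z_i)$, where
$$A=S_{i,c_i}\circ\dots\circ S_{1,c_1}\circ(T_{i,c_i}\circ\dots\circ T_{1,c_1})^{-1}.$$
Lemma 2(b) gives $|A'-I|\le\frac12$. Since $|x_i|\le2$, also $|A|\lesssim1$. The averages $\chi_c=\mathbb E[A\mid c_i=c]$ inherit both bounds.

By Assumption 1(c), $\mathbb E[x_i\mid z_{i-1}]=\chi_{c_i}(z_i)$. Therefore
$$\|x_i-\chi_{c_i}(z_i)\|^2+\|\chi_{c_i}(z_i)-h(z_i)\|^2=\|x_i-h(z_i)\|^2.$$
If $c$ and $\tilde c$ are joined in Assumption 1(d), then
$$\frac{|\chi_c-\chi_{\tilde c}|^2}{\Gamma}\le\int|\chi_c(z)-\chi_{\tilde c}(z)|^2\,d\nu\le2\Gamma\,\|\chi_{c_i}(z_i)-h(z_i)\|^2.$$
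The graph is connected and has at most $\Gamma$ vertices. So any two of the $\chi_c$ differ by $\lesssim\lambda^{i-j}e$. Taking $i=1$ proves (c) for $j\ge2$. For $j=1$, (c) follows from Lemma 1.

Let $\varphi_i$ be any one of the $\chi_c$, and put $\varphi_0=\varphi_j=\mathrm{id}$. Then $|\varphi_i^{-1}|\lesssim1$, and $d_i=\varphi_i(z_i)-x_i$ satisfies
$$\|d_i\|\lesssim\lambda^{i-j}e,\qquad d_0=0,\qquad d_j=z_j-x_j.$$

*Step 3: the correction.* Put
$$\Delta_{i,c}=\varphi_i\circ T_{i,c}\circ\varphi_{i-1}^{-1}-S_{i,c},\qquad 
v_i=\Delta_{i,c_i}(\varphi_{i-1}(z_{i-1}))=d_i-S'_{i,c_i}d_{i-1}.$$
Then $\|v_i\|\lesssim\lambda^{i-j}e$. Lemma 1 gives $\|v_i\|_\infty\lesssim\lambda^{i-j}e$ and $|\Delta_{i,c}|\lesssim\lambda^{i-j+1}e$. Since $d_j=\sum_iJ_{j,i}v_i$, part (a) follows.

The matrix $[D_{i,c}U_i]_c$ has full column rank and least singular value at least $1/(2\Gamma)$. We can therefore take $\dot U_i=0$ and choose $\dot W_i$ so that $\dot S_{i,c}=\Delta_{i,c}$ for all $c$, with $|\dot W_i|\lesssim\lambda^{i-j+1}e$. Then $|\dot\xi|\lesssim\lambda e$. By (2),
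$$\|\dot x_j-d_j\|=\Big\|\sum_iJ_{j,i}\,\Delta'_{i,c_i}d_{i-1}\Big\|\lesssim\sum_i\lambda^{j-i}\cdot\lambda^{i-j+1}e\cdot\lambda^{i-1-j}e\lesssim e^2.\qquad∎$$

We turn such directions into gradient bounds. Put $\mu=\lambda^{-17/16}$ and $\zeta=\lambda^{-6}$. Suppose that some direction satisfies
$$|\dot\xi|\lesssim\lambda r,\qquad\|\dot x_j-(\Pi_jy-x_j)\|\le r/2. \tag{3}$$
Then the derivative of $r^2$ along it is at most $-r^2$, and so $|\nabla r^2|\ge\mu r$. The following is the standard Polyak–Łojasiewicz argument with inexact gradients.

**Lemma 4.** *Let $f\ge0$ and $f(\xi_0)\le9$. Consider at most $N$ steps $\xi_{t+1}=\xi_t-\eta(\nabla f(\xi_t)+n_t)$ with $|n_t|\le\zeta$, and suppose $\nabla f$ is $1/\eta$-Lipschitz along each step.*

*(a) Always $f(\xi_t)\le f(\xi_0)+\lambda^{-9}$, and the path has length at most $2\lambda^{9/8}\sqrt{f(\xi_0)}+1$.*

*(b) If $|\nabla f|^2\ge\mu^2f$ at every iterate with $f\ge a^2$, then $f(\xi_N)\le a^2+\lambda^{-9}$.*

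*Proof.* Smoothness gives
$$f(\xi_{t+1})\le f(\xi_t)-\tfrac\eta2|\nabla f(\xi_t)|^2+\tfrac\eta2\zeta^2.$$
Summing, and using Cauchy–Schwarz with $\eta N=\lambda^{9/4}$, proves (a). In (b), $|\nabla f|^2\ge\mu^2(f-a^2)$ at every iterate. Hence
$$f(\xi_N)\le a^2+9\exp(-\lambda^{1/8}/2)+\zeta^2/\mu^2.\qquad∎$$

**Induction over stages.** Assume for now that every minibatch gradient is within $\zeta$ of its mean, in the coordinates $\xi$. We claim that stage $j$ ends with
$$\rho_j\le j\lambda^{-3/10},\qquad r\le5\beta. \tag{4}$$
Note that $L\lambda^{-3/10}\le\frac12\lambda^{-1/4}$. If (4) holds for $j-1$, Lemma 3(a) gives
$$\|x_{j-1}-z_{j-1}\|_\infty\lesssim\beta. \tag{5}$$
For $j=1$, (5) is trivial.

*Warm-up.* By (5), block $j$ has the correct gates for every $W_j$. The function $r^2$ is quadratic in $W_j$ with Hessian $\lesssim1$, and initially $r\le3$. At $W_j^*$ we have $S_{j,c}=T_{j,c}$, so the value of $r$ there is $r^*\lesssim\lambda\beta=\lambda^{-1/2}$.

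The rows of $W_j^*$ and of every sample gradient lie in the column space of $F_j$. Thus the maps $A_c=(W_j^*-W_j)D_{j,c}U_j^0$ satisfy $|W_j^*-W_j|\lesssim\max_c|A_c|$. Lemma 1 and (5) give
$$\max_c|A_c|\lesssim\lambda\|A_{c_j}(x_{j-1})\|+\lambda\beta\max_c|A_c|.$$
The last term can be absorbed on the left, and $\|A_{c_j}(x_{j-1})\|\le r+r^*$. Hence
$$|W_j^*-W_j|\lesssim\lambda(r+r^*).$$
The direction $W_j^*-W_j$ therefore satisfies (3) whenever $r\ge2r^*$. By Lemma 4, the warm-up ends with $r\lesssim\lambda^{-1/2}$ and $|W_j-W_j^*|/\lambda\lesssim\lambda^{-1/2}$.

*Joint phase.* By these bounds, (5) and Lemma 2(d), we have $\rho_j\le j\lambda^{-3/10}$ throughout the ball of radius $\lambda^{2/3}$ around the starting point.

While the steps remain in this ball, Lemma 4(a) gives $r\lesssim\lambda^{-1/2}$ and a total path length $\lesssim\lambda^{5/8}$. The next step has length $\lesssim\eta$, so it also remains in the ball. By induction the whole phase does.

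If $r\ge4\beta$, then $e\le\frac54r$. The direction in Lemma 3(b) then satisfies (3), because its error is at most $\beta+\Gamma^Ce^2\le r/2$. Lemma 4(b) gives $r^2\le16\beta^2+\lambda^{-9}\le25\beta^2$. This proves (4).

**Sampling error.** Suppose all earlier gradient errors were at most $\zeta$. The argument above shows that the current gates are correct, that $r\le4$, and that the derivative of $x_j$ in the trained coordinates is $\lesssim1$. A sample gradient thus has second moment $\lesssim\mathbb E|x_j-y|^2\lesssim1$.

By Chebyshev's inequality, the next error exceeds $\zeta$ with conditional probability $\lesssim\lambda^{-16}\zeta^{-2}=\lambda^{-4}$. There are $2L\lambda^3$ steps, so the total failure probability is at most $\lambda^{-1/2}$. The theorem follows from (4). ∎

### A.3 Proof of Proposition 2

For $i\le L$ we have $n_i+B\le3LB$. Hence $p_\pm>0$, and the third move has probability at least $0.49$. Direct calculation gives $\mathbb E(q'-q)=0$ and $\mathbb E(q'-q)^2=B^2/2$. Each step $c_{i+1}-c_i$ thus has conditional mean zero and conditional variance
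$$\tau^2=\alpha^2\big(B^2/2+(B^2-1)/12\big).$$
Since $s$ is uniform on an even number $B$ of consecutive points,
$$\mathbb P(Q_{i+1}=q\mid Q_0,\dots,Q_i)\le1/B,\qquad\mathbb E[\varepsilon_{i+1}\mid Q_0,\dots,Q_i]=0. \tag{6}$$

Put $\omega_i=c_{i+1}-c_i$ for $i<L$ and $\omega_L=z_L-c_L$. These are martingale differences with constant conditional variances $\tau_i^2$. We have $\tau_i^2=\tau^2$, except that $\tau_L^2=\frac1{12}$ for the continuous ending. From (1),
$$z_j-c_j=\sum_{i=j}^L\lambda^{j-i}\varepsilon_{j+1}\cdots\varepsilon_i\,\omega_i,\qquad z_L-c_j=\sum_{i=j}^L\omega_i. \tag{7}$$
On a cell of level $j$, both sums have mean zero. By (6),
$$\operatorname{Cov}(z_L,z_j)=\tau_j^2,\qquad\operatorname{Var}z_j=\tau_j^2(1+\kappa_j),\qquad\kappa_j=\sum_{i>j}\lambda^{2(j-i)}\tau_i^2/\tau_j^2. \tag{8}$$
This gives the formula for $\Pi_jz_L$.

We now check Assumption 1. The centers $\mathcal C_i=\alpha I(n_i)$ are $\alpha$-separated and lie in $[-\frac12,\frac12]$. The uniform move gives each of them probability at least $p_0/(B(6LB+1))$. Parts (a) and (b) follow from (1), since $|z_i|\le1$ and the slopes are $\pm\lambda$. Part (c) follows from the Markov property and (8).

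For (d), both $Q_i=q$ and $Q_i=q+1$ lead to each of $q+\frac12$ and $q+\frac32$ with probability at least $1/(3B)$. Given $Q_{i+1}$, the law of $z_i$ does not depend on $Q_i$ and has mean $c_{i+1}$. Let $\nu$ be $1/(3B)$ times the sum of the two conditional laws. Their means differ by $\alpha$, so Jensen's inequality gives $\int\bar z\bar z^Td\nu\succeq\alpha^2I/(CB)$. Consecutive centers are therefore joined. ∎

### A.4 Proof of Theorem 2 and Corollaries 1 and 2

(a) Proposition 2 gives Assumptions 1 and 2. Proposition 1(b) gives Assumption 3 with probability $1-\delta/2$. By (8),
$$\min_{\mathcal V_j}\mathcal R=(L-j+1)\tau^2-\frac{\tau^2}{1+\kappa_j}\le(L-j+2\lambda^{-2})\tau^2.$$
Apply Theorem 1 and use $\tau^2\ge1/(72L^2)$.

(b) The case $j=L$ is trivial, so let $j<L$. Split $I(b)$ into $B/2$ consecutive pairs. In the step $Q_{j+1}=q'+s$, translate the pair containing $s$ by $q'$, and call the result $\{q,q+1\}$. Put $H=(Q_1,\dots,Q_j,q)$. By (6), each value of $H$ has probability at most $2B^{-j-1}$. Given $H$, the state $Q_{j+1}$ is uniform on $\{q,q+1\}$, so $\mathbb E[\varepsilon_{j+1}\mid H]=0$.

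Given $H$, the input lies in the interval
$$I_H=(T_{j,c_j}\circ\dots\circ T_{1,c_1})^{-1}\big([\alpha q-2/\lambda,\ \alpha(q+1)+2/\lambda]\big).$$
For fixed $i$, the maps $T_{i,c}^{-1}$ send $[-1,1]$ to disjoint subintervals of $[-1,1]$. Hence the intervals belonging to different cells are disjoint, and each real number lies in at most two of the $I_H$. So $g$ is affine on $I_H$ except with probability at most $4PB^{-j-1}$.

Condition on a value of $H$ for which $g$ is affine on $I_H$. Then $g(x)$ is affine in $z_j$. The variable $y-c_{j+1}$ has mean zero given $Q_{j+1}$, so it is orthogonal to $1$ and to $c_{j+1}$. By (1) and (8), it is also orthogonal to $z_j$:
$$\mathbb E[(y-c_{j+1})z_j\mid H]=\frac{\tau^2}{\lambda}\,\mathbb E[\varepsilon_{j+1}\mid H]=0.$$
The conditional risk is therefore at least $\mathbb E[(y-c_{j+1})^2\mid H]=(L-j)\tau^2$. This proves (b).

For the corollaries, note that a layer of $n$ units cuts each existing interval of linearity into at most $n+1$ parts. Functions in $\mathcal N(k,n)$ thus have at most $(n+1)^k$ pieces.

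For fixed $L$ and $\delta$, we have $(K+1)^j/B^{j+1}\to0$ and $1/\lambda\to0$ as $B\to\infty$. Comparing (a) with (b), applied at $j$ and at $j-1$, proves Corollary 1.

For Corollary 2, take $j=L$ in (a) and $j=\lfloor\gamma L\rfloor$ in (b). If $P<\gamma4^{\lfloor\gamma L\rfloor}$, then $\mathcal R(g)>(1-\gamma)^2\mathcal R_0>(1-2\gamma)\mathcal R_0$. ∎

### A.5 Proof of Theorem 3

Take the continuous ending with $L=w+3$. Choose $K$ by Proposition 1(b), and let $\lambda$ be a sufficiently large fixed power of $\lceil wB/\delta\rceil$. Write $\pi_i=\varepsilon_2\cdots\varepsilon_i$, with $\pi_1=1$. Define
$$y=z_L+\big(z_w+\lambda^{-2}\pi_wc_1-\Pi_wz_L\big).$$
The bracket belongs to $\mathcal V_w$. By Proposition 2, its supremum norm is $\lesssim\lambda^{-2}$. Thus Assumption 2 holds, $|y-\omega_L|\le1/B$, and
$$\Pi_wy=z_w+\lambda^{-2}\pi_wc_1. \tag{9}$$
Since $y\in\mathcal V_L$, Theorem 1 gives (a). We prove (b) on the same event.

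*Step 1: stage $w$ converges to (9).* Consider an iterate of the joint phase of stage $w$. By (9), $e\le r+\lambda^{-2}$. Put $\chi_c=S_{1,c}\circ T_{1,c}^{-1}$, fix a center $c^*\in\mathcal C_1$, and let $a=\chi'_{c^*}\in[\frac12,\frac32]$.

On each cell of level $w$, the slope of $x_w$ as a function of $z_w$ is $J_{w,1}\chi'_{c_1}/(\lambda^{w-1}\pi_w)$. By Lemma 3(a) and (8), this slope differs from $1$ by $\lesssim e$. By Lemma 3(c), $|\chi'_{c_1}-a|\lesssim e$. Therefore $t=a\lambda^{-w-1}$ satisfies
$$|tJ_{w,1}-\lambda^{-2}\pi_w|\lesssim\lambda^{-2}e.$$

Change $W_1$ so that each $S_{1,c}$ becomes $S_{1,c}-tc$, and mark the resulting quantities with a tilde. This can be done with $|\tilde\xi-\xi|\lesssim\lambda^{-2}$, so $\tilde\xi$ is aligned by Lemma 2(d). We have $\tilde x_w=x_w-tJ_{w,1}c_1$. Hence
$$\|(z_w-\tilde x_w)-(\Pi_wy-x_w)\|\lesssim\lambda^{-2}e,\qquad\tilde e\lesssim r+\lambda^{-4}.$$

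Take the direction that Lemma 3(b) provides at $\tilde\xi$, and use it at $\xi$. Its norm is $\lesssim\lambda\tilde e$. By Lemma 2(c), changing the base point changes $\dot x_w$ by $\lesssim\lambda^{-2}\tilde e$. So
$$\|\dot x_w-(\Pi_wy-x_w)\|\lesssim r^2+\lambda^{-2}r+\lambda^{-4}.$$
Recall that $r\lesssim\lambda^{-1/2}$ throughout the phase. Condition (3) therefore holds whenever $r\ge\Gamma^C\lambda^{-4}$. By Lemma 4(b), stage $w$ ends with $r\lesssim\lambda^{-4}$, and so with $\tilde e\lesssim\lambda^{-4}$.

*Step 2: the form of the first block.* Apply Lemma 3(c) at the final $\tilde\xi$, and put $\psi=\chi_{c^*}-tc^*$. The slope of $\psi$ is $a$, so
$$\psi^{-1}(x_1)=z_1+\lambda^{-w-1}c_1+E_{c_1}(z_1)$$
for affine maps with $|E_c|\lesssim\lambda^{-w-3}$.

Let $Q=(Q_1,\dots,Q_L)$ and $u=\pi_L\omega_L$. The variable $u$ is uniform on $[-\frac12,\frac12]$ and independent of $Q$. By (7),
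$$\psi^{-1}(x_1)=Z(Q)+\lambda^{-w-2}(u+a_Q+b_Qu),\qquad|a_Q|,|b_Q|\lesssim1/\lambda,$$
where
$$Z(Q)=c_2+\sum_{i=2}^{L-1}\lambda^{1-i}\pi_i\,\omega_i+\lambda^{-w-1}c_1.$$

*Step 3: the sign of the label is lost.* Since $|y|\le1$, clipping allows us to assume $|g|\le1$. Put
$$G(z)=\int_{-1/2}^{1/2}g\big(\psi(z+\lambda^{-w-2}u)\big)\,u\,du,$$
so that $|G|\le1$. An affine change of variable in $u$ gives
$$\big|\mathbb E[g(x_1)\omega_L]-\mathbb E[\pi_LG(Z(Q))]\big|\lesssim1/\lambda.$$

Let $\Phi$ replace $Q_1$ by $Q_1+1$ and $Q_L$ by $Q_L-\pi_{L-1}$. It is a bijection of the lattice of all tuples. It reverses $\pi_L$. It also preserves $Z$, because the term $i=L-1$ has the factor $\lambda^{-w-1}$. Writing $p$ for the law of $Q$, extended by zero, we obtain
$$\big|\mathbb E[\pi_LG(Z(Q))]\big|\le\tfrac12\sum_Q|p(Q)-p(\Phi Q)|.$$

Only three factors of $p$ change under $\Phi$: the law of $Q_1$, the law of $Q_2$ given $Q_1$, and the law of $Q_L$ given $Q_{L-1}$. Each is a mixture of uniform laws on $B$ consecutive points, so a unit shift changes it by at most $1/B$ in total variation. In the second factor, the component from the uniform move stays fixed and the weights $p_\pm$ change by at most $1/B$. Replacing the factors one at a time bounds the sum by $C/B$.

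Since $|y-\omega_L|\le1/B$, it follows that $|\mathbb E[g(x_1)y]|\le C/B$. Therefore
$$\mathbb E(g(x_1)-y)^2\ge\mathbb Ey^2-2\,\mathbb E[g(x_1)y]\ge\mathbb Ey^2-C/B.\qquad∎$$
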